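# CONES OF FUNCTIONS ADMITTING CONJUGACY: A DICHOTOMY AT DIMENSION FIVE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A *Legendre class* is a set of $C^1$ functions on $R^n$, with globally defined $C^1$ Legendre conjugates, such that the functions and their conjugates each form a translation invariant convex cone. The functions need not be convex. The class is *full* if its members satisfy no common nontrivial equation $\sum c_{ij}\partial_i\partial_jf=0$ with constant coefficients. It is shown that for $n\le4$ every full Legendre class consists of saddle functions, whereas for every $n\ge5$ there is a self-conjugate full class containing functions which are not saddle functions in any linear coordinates. The signatures in which this occurs are determined exactly. For every full class, conjugation is given by a minimax formula over two cones of directions. The formula extends the correspondence to finite, coercive, nonsmooth functions which are convex along one cone and concave along the other, and a Fenchel duality theorem holds for them. Finally, a full class whose partial conjugates in each coordinate exist and form a cone must consist of saddle functions.

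*Key words and phrases.* Conjugacy correspondences, saddle functions, minimax theory, Fenchel duality, partial conjugacy, fans.

**Introduction.** Fenchel [6] developed conjugacy for convex functions, and Rockafellar [11], [12] carried it over to saddle functions. McLinden [10] showed that both theories, together with their partial variants, are instances of one correspondence. That unification leaves open whether anything lies outside it. Are saddle functions the only functions for which a theory of conjugate duality can be built?

A Legendre transform can be defined without convexity, if one allows it to be multivalued (Ekeland [5]). Duality theory asks for more. The conjugates should be functions. Moreover, to pair a problem in $f+g$ with a problem in $f^*+g^*(-\,\cdot)$, one must be able to add on both sides of the correspondence. We take these requirements as axioms for smooth, everywhere finite functions, together with invariance under translations and positive multiples and a nondegeneracy condition.

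The answer turns out to depend on the dimension. Up to dimension four, the axioms force a splitting of the space into a convex and a concave variable. From dimension five on they do not, and there are new conjugacy correspondences. These still have a minimax theorem, a subdifferential inversion rule and a duality theorem, with two cones taking the place of the two coordinate subspaces. What singles out saddle functions in all dimensions is partial conjugacy.

The best known converse theorem in this subject is that of Artstein-Avidan and Milman [3]. They take the class of convex functions as given and characterize the transform. Here the transform is given and the class is unknown. The matrix cones to which our problem reduces are those closed under sums and under the parallel sums of Anderson and Duffin [2]. The self-conjugate ones are convex invertible cones in the sense of Cohen and Lewkowicz [4]. We study them by passing, as in [10], to convex parents. This leads to Ioffe's fans [7], or in projective language to the convex-concave sets of Khovanskii and Novikov [8], [9]. The main theorem of [8] is the one deep result we quote, and it is needed only in signature $(2,2)$. The topological argument behind the minimax formula is an elementary relative of the method of Agrachev and Lerario [1] for systems of quadratic inequalities.

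**Results and discussion.** Call $f\in C^1(R^n)$ a *Legendre function* if there is an $f^*\in C^1(R^n)$ such that $\nabla f$ and $\nabla f^*$ are mutually inverse and
$$f(z)+f^*(\nabla f(z))=\langle z,\nabla f(z)\rangle .$$
A *Legendre class* is a nonempty set $\mathcal C$ of Legendre functions such that both $\mathcal C$ and $\mathcal C^*=\{f^*\mid f\in\mathcal C\}$ are closed under addition, multiplication by positive scalars, and translations $f\to f(\cdot+a)$. It is *full* if there is no nonzero symmetric matrix $(c_{ij})$ such that $\sum c_{ij}\partial_i\partial_jf=0$, in the sense of distributions, for all $f\in\mathcal C$.

By a *mollifier* we mean a $C^\infty$ probability density of compact support which is a nonincreasing function of $|z|$. Lemma 1 will show that the Hessians of the mollified members of a full class are nonsingular and all have the same numbers $p$ of positive and $q$ of negative eigenvalues. We call $(p,q)$ the *signature* of the class. A function is *convex along* a set of vectors if it is convex on every line whose direction belongs to that set. Concavity along a set is defined similarly.

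Our main result is the following dichotomy.

**THEOREM 1.** *Let $p+q=n\ge1$.*

(i) *Suppose $\min\{p,q\}\le1$ or $p=q=2$. Then for every full Legendre class of signature $(p,q)$ there is a decomposition $R^n=X\oplus Y$, with $\dim X=p$ and $\dim Y=q$, such that every member of the class is convex along $X$ and concave along $Y$.*

(ii) *In every other signature there is a full Legendre class $\mathcal C$ with $\mathcal C^*=\mathcal C$, containing a $C^\infty$ function which is convex along no subspace of dimension $p$ and concave along no subspace of dimension $q$.*

Case (i) includes all signatures with $n\le4$, and case (ii) occurs for every $n\ge5$. The function in (ii) is not a saddle function for any splitting of $R^n$. The conclusion of (i) passes to finite pointwise limits, so it also applies to nonsmooth functions approximable from a full class.

EXAMPLE 1 (*Fullness cannot be omitted*). The functions $g(x)+txy+cy$ on $R^2$, with $g\in C^1(R)$, $t>0$ and $c\in R$, have conjugates
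$$\xi(\eta-c)/t-g((\eta-c)/t).$$
They form a Legendre class, but they all satisfy $f_{yy}=0$. Their only common direction of convexity, or of concavity, is that of the $y$-axis.

We next show that every full class $\mathcal C$ carries a duality theory, whether or not it consists of saddle functions. Let $P$ be the set of vectors along which all members of $\mathcal C$ are convex, and $N$ the set along which all are concave. These are closed cones, symmetric about the origin and in general not convex. For any $f:R^n\to R$, write $\zeta\in\partial f(z)$ if
$$f(z+u)\ge f(z)+\langle u,\zeta\rangle\quad(u\in P),\qquad f(z+v)\le f(z)+\langle v,\zeta\rangle\quad(v\in N).$$
Let $\mathcal S$ consist of the functions for which the domain and range of $\partial f$ are both $R^n$. Clearly $\mathcal C\subset\mathcal S$.

Let $\mathcal F$ consist of the finite functions which are convex along $P$, concave along $N$, and *coercive* in the following sense: for every $M>0$ there is a $c$ such that
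$$f(z+u)\ge M|u|-c,\qquad f(z+v)\le c-M|v|\qquad(|z|\le M,\ u\in P,\ v\in N).\tag{1}$$
Thus $\mathcal F$ is a translation invariant convex cone, and no smoothness is required of its members. Let $P',N',\partial',\mathcal S',\mathcal F'$ denote the same objects formed from $\mathcal C^*$.

**THEOREM 2.** *For every full Legendre class, $P+N=R^n$ and $P\cap N=\{0\}$, and the following hold.*

(i) *For $f\in\mathcal S$ the two expressions*
$$\min_z\sup_{u\in P}\{\langle z+u,\zeta\rangle-f(z+u)\},\qquad\max_z\inf_{v\in N}\{\langle z+v,\zeta\rangle-f(z+v)\}\tag{2}$$
*have a common value $f^*(\zeta)$. It equals $\langle z,\zeta\rangle-f(z)$ whenever $\zeta\in\partial f(z)$, so on $\mathcal C$ it is the Legendre conjugate.*

(ii) *The map $f\to f^*$ is an order-reversing bijection of $\mathcal S$ onto $\mathcal S'$. Its inverse is given by the same formulas with $P'$ and $N'$. Moreover, $\zeta\in\partial f(z)$ if and only if $z\in\partial'f^*(\zeta)$.*

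(iii) *The cone $\mathcal F$ is contained in $\mathcal S$ and is mapped onto $\mathcal F'$. For $f,g\in\mathcal F$,*
$$\max_z\inf_{u\in P}(f+g)(z+u)=\min_\zeta\sup_{\omega\in P'}\{-f^*(\zeta+\omega)-g^*(-\zeta-\omega)\}.\tag{3}$$

EXAMPLE 2 (*The known correspondences*). If $q=0$, then $P=P'=R^n$ and $N=N'=\{0\}$. Formula (2) is then Fenchel's conjugate, and (3) is his duality theorem for finite coercive convex functions. If $P$ and $N$ are complementary subspaces, the expressions (2) are Rockafellar's upper and lower conjugates of a saddle function.

When one of the two subspaces survives, the other cone can be described completely. Call $\psi:R^p\times R^q\to R$ a *fan function* if it is sublinear in each argument separately and $\psi(-x,-\eta)=\psi(x,\eta)$. Such a function is continuous, so $|\psi(x,\eta)|\le C|x||\eta|$ for some $C$. Put
$$P_\psi=\{(x,y)\mid\langle y,\eta\rangle\le\psi(x,\eta)\text{ for all }\eta\},\qquad Y_0=\{0\}\times R^q.$$
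The section of $P_\psi$ over $x$ is the nonempty compact convex set whose support function is $\psi(x,\cdot)$.

**THEOREM 3.** *Let $p,q\ge1$. If a full Legendre class of signature $(p,q)$ has $N\supset Y_0$, then $P=P_\psi$ for a unique fan function $\psi$. Conversely, for every fan function $\psi$ there is a full Legendre class of signature $(p,q)$ with $P=P_\psi$ and $N=Y_0$.*

EXAMPLE 3 (*A new correspondence on $R^5$*). Regard $x\in R^2$ as a complex number, and $\eta\in R^3$ as a pair $(\tau,\sigma)$ with $\tau$ real and $\sigma$ complex. With $w=\tau x+\sigma\bar x$, put
$$\psi(x,\eta)=200|w|-\operatorname{Re}\Big[\frac{x}{\bar x}\Big(\frac{w^2}{\bar w}-\sigma x\Big)\Big]+\frac13|x|(|\tau|+|\sigma|),\tag{4}$$
extended by continuity where $x$ or $w$ vanishes. By Lemma 4 below, this is a fan function with no bilinear minorant, so $P_\psi$ contains no two-dimensional subspace. Theorems 2 and 3 give a conjugacy correspondence and a duality theorem for the coercive functions $f(x,y)$ which are concave in $y$ and convex along $P_\psi$. No splitting of $R^5$ makes all of them saddle functions.

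The last theorem is a converse, in the present setting, to the partial conjugacy theorem of [10]. Say that $\mathcal C$ *admits partial conjugacy in $z_i$* if each member is a Legendre function of $z_i$ when the other coordinates are fixed, and the set of resulting partial conjugates is closed under multiplication by positive scalars.

**THEOREM 4.** *If a full Legendre class on $R^n$ admits partial conjugacy in every coordinate, then $P$ and $N$ are complementary coordinate subspaces.*

All of these results concern finite functions. We do not develop equivalence classes of extended-real-valued functions for the new correspondences, nor do we list all the classes which occur in the signatures of Theorem 1(ii).

**Proofs.** We begin by reducing the problem to matrices. For a symmetric matrix $A$, put $Q_A(z)=\frac12\langle Az,z\rangle$. Call $\Gamma$ *admissible* if it is a nonempty open convex cone in the space of symmetric matrices, its members are nonsingular, and $\Gamma^{-1}=\{A^{-1}\mid A\in\Gamma\}$ is convex. Then $\Gamma^{-1}$ and $-\Gamma$ are also admissible, and all members of $\Gamma$ have the same signature. Put
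$$P(\Gamma)=\{u\mid Q_A(u)\ge0\text{ for all }A\in\Gamma\},\qquad N(\Gamma)=P(-\Gamma).$$

LEMMA 1. *For every full Legendre class $\mathcal C$ there is an admissible $\Gamma$ such that*
$$P=P(\Gamma),\quad N=N(\Gamma),\quad P'=P(\Gamma^{-1}),\quad N'=N(\Gamma^{-1}).$$
*The Hessians of mollified members of $\mathcal C$ are nonsingular and have the signature of $\Gamma$.*

*Conversely, let $\Gamma$ be admissible, and let $\mathcal C(\Gamma)$ consist of the $C^2$ functions whose Hessians remain in some compact subset of $\Gamma$. This is a full Legendre class with the signature of $\Gamma$ and with cones $P(\Gamma)$, $N(\Gamma)$. Moreover, $\mathcal C(\Gamma)^*=\mathcal C(\Gamma^{-1})$.*

PROOF. Let
$$G=\{(z-z',\nabla f(z)-\nabla f(z'))\mid f\in\mathcal C,\ z\ne z'\}.$$
By translation invariance one may always take $z'=0$. Hence each section $G(h)=\{\zeta\mid(h,\zeta)\in G\}$ is a convex cone, and it omits $0$ because the gradients are injective. Replacing $\mathcal C$ by $\mathcal C^*$ interchanges the two components of $G$. So the sections in the other direction are convex cones too. In particular, $G(th)=G(h)$ for $t>0$.

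Let $\Gamma_0$ be the set of symmetric $A$ such that $Ah\in G(h)$ for all $h\ne0$. It is a convex cone of nonsingular matrices. The set $\Gamma_0^{-1}$ is obtained in the same way from $\mathcal C^*$, so it too is convex.

Let $f\in\mathcal C$, let $\rho$ be a mollifier, and let $h\ne0$. Write $\hat w$ for the mirror image of $w$ in $h^\perp$. Then
$$\nabla^2(f*\rho)(z)h=\int_{\langle w,h\rangle>0}[\nabla f(z+w)-\nabla f(z+\hat w)]\,|\partial_h\rho(w)|\,dw.$$
The bracket lies in $G(w-\hat w)=G(h)$. In finite dimensions, the mean of a probability distribution carried by a convex set lies in that set, whether or not the set is closed. Therefore $\nabla^2(f*\rho)(z)\in\Gamma_0$.

By fullness, $\Gamma_0$ spans the symmetric matrices. Its interior $\Gamma$ is thus nonempty and dense in $\Gamma_0$. Since $\Gamma^{-1}$ is the interior of $\Gamma_0^{-1}$, the cone $\Gamma$ is admissible. The signature is constant on $\Gamma_0$.

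If $u\in P(\Gamma)$, every $f*\rho$ is convex along $u$, and hence so is $f$. If $0\ne u\in P$, then $\langle u,\zeta\rangle\ge0$ for all $\zeta\in G(u)$, so $u\in P(\Gamma)$. The other three cones are treated in the same way.

For the converse we use the following fact. A $C^1$ map $T:R^n\to R^n$ satisfying
$$|T(z)-T(z')|\ge\delta|z-z'|\qquad(\delta>0)\tag{5}$$
is a diffeomorphism onto $R^n$, because it is injective, its derivative is nonsingular, and its range is open and closed. If $f\in\mathcal C(\Gamma)$, the averages of $\nabla^2f$ over segments lie in a compact subset of $\Gamma$, so $\nabla f$ satisfies (5). Thus $f$ is a Legendre function, and the Hessians of $f^*$ are the inverses of those of $f$. This gives $\mathcal C(\Gamma)^*=\mathcal C(\Gamma^{-1})$. The remaining assertions follow because $\Gamma$ and $\Gamma^{-1}$ are open convex cones and $Q_A\in\mathcal C(\Gamma)$ for all $A\in\Gamma$. ∎

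Now let $p,q\ge1$, and write $z=(x,y)$, $\zeta=(\xi,\eta)$ in $R^p\times R^q$. If $A$ has signature $(p,q)$ and $\dim Y=q$, then
$$A\text{ is negative definite on }Y\iff A^{-1}\text{ is positive definite on }Y^\perp.\tag{6}$$
Indeed, $A^{-1}Y^\perp$ is the $A$-orthogonal complement of $Y$, and $Q_A(A^{-1}\zeta)=Q_{A^{-1}}(\zeta)$.

Suppose these conditions hold for $Y=Y_0$. Up to signs, the saddle functions $Q_A$ and $Q_{A^{-1}}$ then have the common parent
$$F_A(x,\eta)=\max_y\{Q_A(x,y)+\langle y,\eta\rangle\}=\max_\xi\{\langle x,\xi\rangle-Q_{A^{-1}}(\xi,-\eta)\}\tag{7}$$
(compare [10, Lemma 4]). To verify this, note that both problems are strictly concave. Their solutions are related by $A(x,y)=(\xi,-\eta)$, and both values equal $\frac12(\langle x,\xi\rangle+\langle y,\eta\rangle)$. Conjugating back gives
$$\begin{aligned}Q_A(x,y)&=\min_\eta\{F_A(x,\eta)-\langle y,\eta\rangle\},\\-Q_{A^{-1}}(\xi,-\eta)&=\min_x\{F_A(x,\eta)-\langle x,\xi\rangle\}.\end{aligned}\tag{8}$$

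LEMMA 2. *Let $\Gamma$ be admissible of signature $(p,q)$, and suppose the set $\Delta$ of its members which are negative definite on $Y_0$ is nonempty. Then $\psi=\inf_{A\in\Delta}F_A$ is a fan function, and*
$$P_\psi=\{z\mid Q_A(z)\ge0\text{ for all }A\in\Delta\}.$$

PROOF. Let $A,B\in\Delta$ and $t>0$. Then $A+B$ and $tA$ belong to $\Delta$. By admissibility and (6), so does the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$. The two formulas in (7) give, respectively,
$$F_{A+B}(x,\eta+\eta')\le F_A(x,\eta)+F_B(x,\eta'),\qquad F_{tA}(x,t\eta)=tF_A(x,\eta),$$
$$F_{A:B}(x+x',\eta)\le F_A(x,\eta)+F_B(x',\eta),\qquad F_{A/t}(tx,\eta)=tF_A(x,\eta).$$
In particular,
$$F_A(x,\eta)+F_B(x,-\eta)\ge F_{A+B}(x,0)\ge0,$$
where the last inequality comes from taking $\xi=0$ in (7). Thus $\psi$ is finite. The displayed relations make it sublinear in each argument, and it is even because each $F_A$ is. The description of $P_\psi$ follows from (8). ∎

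LEMMA 3. *If $\min\{p,q\}=1$ or $p=q=2$, then for every fan function $\psi$ there is a linear map $T$ with $\langle Tx,\eta\rangle\le\psi(x,\eta)$ for all $x,\eta$.*

PROOF. The assertion is symmetric in $p$ and $q$. If $p=1$, take a linear minorant of $\psi(1,\cdot)$ and use homogeneity and evenness.

For $p=q=2$ we use the following theorem of Khovanskii and Novikov [8, Definition 1 and Theorem 1]. *Let $L$ be a line in $RP^3$, and let $E$ be a closed set disjoint from $L$. Suppose each plane through $L$ meets $E$ in a convex set. Suppose also that, for each point of $L$, the complement of the projection of $E$ from that point is an open convex subset of $RP^2$. Then $E$ contains a line.*

Add $\epsilon|x||\eta|$ to $\psi$, so that the sections of $P_\psi$ over $x\ne0$ have interior points. The set $P_\psi$ is closed and invariant under all real scalars. Let $E$ be its image in $RP^3$, and let $L$ be the line $x=0$. Then $E$ misses $L$, and its sections by planes through $L$ are convex.

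Projection from a point $(0,y_0)$ of $L$ is given by $(x,y)\to(x,s)$, where $s=\langle y,\eta\rangle$ and $0\ne\eta\perp y_0$. The image of $E$ is described by
$$-\psi(-x,\eta)\le s\le\psi(x,\eta).$$
Its complement is the projective image of the open convex cone $s>\psi(x,\eta)$, whose closure contains no line. The theorem therefore applies. A line in $E$ misses $L$, so it is the graph of a linear map $T_\epsilon$. These maps stay bounded as $\epsilon\downarrow0$, and any cluster point serves as $T$. ∎

The next lemma supplies the obstruction needed in the other signatures. It also shows that the theorem just quoted does not extend to $RP^4$ in the way conjectured in [8]. The device of perturbing a convex function which vanishes on a subspace of matrices is familiar from Šverák's example [13].

LEMMA 4. *If $p,q\ge2$ and $p+q\ge5$, there are a fan function $\psi$ and nonzero vectors $x_j,\eta_j$ $(j=1,\dots,5)$ such that $\psi(x_j,\eta_j)<0$ for every $j$, while $\sum_j\langle Tx_j,\eta_j\rangle=0$ for every linear $T$.*

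PROOF. By interchanging the arguments and composing with projections, it suffices to treat $(p,q)=(2,3)$. Take $\psi$ from (4). It is continuous, even, and positively homogeneous in each argument. Recall that a positively homogeneous function on the plane, whose restriction $g$ to the unit circle is $C^2$, is convex if and only if $g''+g\ge0$.

Write $x=e^{i\theta}$ and $w=re^{i\phi}$. For fixed $\theta$, the function $r(200-\cos(2\theta+3\phi))$ is convex in $w$ by this criterion. Since $w$ is linear in $\eta$, it follows that $\psi$ is convex in $\eta$.

Now fix $\eta$. By continuity we may assume $|\tau|\ne|\sigma|$, so that $r>0$ for all $\theta$. Let primes denote derivatives in $\theta$, and put
$$s=\phi',\qquad k=re^{3i\phi},\qquad H=e^{2i\theta}k-\sigma e^{3i\theta}.$$
On the unit circle, $\psi$ equals $g=200r-\operatorname{Re}H+\frac13(|\tau|+|\sigma|)$.

The equation $w''+w=0$ gives $r''+r=rs^2$ and $2r's+rs'=0$. Consequently
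$$k''+k=-8rs^2e^{3i\phi}.$$
The identities $w-iw'=2\tau e^{i\theta}$ and $w+iw'=2\sigma e^{-i\theta}$ read
$$r+rs-ir'=2\tau e^{i(\theta-\phi)},\qquad r-rs+ir'=2\sigma e^{-i(\theta+\phi)}.$$
Conjugating the first and subtracting the second, we obtain $\sigma=\tau e^{2i\phi}-rs\,e^{i(\theta+\phi)}$. The first also gives
$$4ik'-4k=-4(r+3rs-ir')e^{3i\phi}=-8\tau e^{i(\theta+2\phi)}-8rs\,e^{3i\phi}.$$
On substitution the terms in $\tau$ cancel:
$$\begin{aligned}H''+H&=e^{2i\theta}(k''+k+4ik'-4k)+8\sigma e^{3i\theta}\\&=-8r(s^2+s)e^{i(2\theta+3\phi)}-8rs\,e^{i(4\theta+\phi)}.\end{aligned}$$
Since $r\le|\tau|+|\sigma|$, we conclude that
$$g''+g\ge192rs^2-16r|s|+\frac r3=\frac r3(24|s|-1)^2\ge0.$$
Thus $\psi$ is convex in $x$.

Finally, take $x_j=e^{2\pi ij/5}$ and $\eta_j=(1,-x_j^2)$. Then $w=0$, and $\psi(x_j,\eta_j)=-1+\frac23<0$. A bilinear form evaluated at $(e^{i\theta},(1,-e^{2i\theta}))$ is a trigonometric polynomial containing only the frequencies $1$ and $3$. Its sum over the five points is therefore zero. ∎

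LEMMA 5. *Let $\psi$ be a fan function, $x_0\ne0$, and $c>\psi(x_0,\eta_0)$. There are a symmetric $p\times p$ matrix $a$ and a $p\times q$ matrix $b$ such that*
$$b^Tx_0=\eta_0,\qquad\langle ax_0,x_0\rangle<c,\qquad\langle ax,x\rangle>\psi(x,b^Tx)\quad(x\ne0).$$

PROOF. Choose $b$ to satisfy the first condition, and choose $a$ with $\psi(x_0,\eta_0)<\langle ax_0,x_0\rangle<c$. The third condition is homogeneous, and by continuity and evenness it holds on the unit sphere near $\pm x_0/|x_0|$. Adding to $a$ a large multiple of the orthogonal projection onto $x_0^\perp$ makes it hold everywhere. ∎

**PROOF OF THEOREM 1.** (i) Let $\Gamma$ be given by Lemma 1. The case $pq=0$ is immediate, so assume $p,q\ge1$. For a subspace $X$ of dimension $p$, let $\Gamma^+(X)$ be the set of members of $\Gamma$ which are positive definite on $X$. For $Y$ of dimension $q$, let $\Gamma^-(Y)$ be the set of those negative definite on $Y$. It suffices to find $X$ and $Y$ with $\Gamma^+(X)=\Gamma^-(Y)=\Gamma$.

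Suppose $\Gamma^-(Y)$ is nonempty, and rotate coordinates so that $Y=Y_0$. By Lemmas 2 and 3, all its members are positive semidefinite on the graph $X$ of one linear map. Since $\Gamma^-(Y)$ is open, they are positive definite there. So every nonempty $\Gamma^-(Y)$ is contained in some $\Gamma^+(X)$. Applying this to $-\Gamma$ shows that every nonempty $\Gamma^+(X)$ is contained in some $\Gamma^-(Y_1)$.

Let $\mu$ be a nondegenerate Gaussian measure on the symmetric matrices. The matrices which are degenerate on a given $Y$ form a null set. Hence $\mu(\Gamma^-(Y))$ is continuous in $Y$, by dominated convergence. Choose $Y$ to maximize it over the compact Grassmannian. The maximum is positive, so there are $X$ and $Y_1$ with
$$\Gamma^-(Y)\subset\Gamma^+(X)\subset\Gamma^-(Y_1).$$
By maximality, $\Gamma^+(X)\setminus\Gamma^-(Y)$ is a null set.

Suppose $\Gamma^-(Y)\ne\Gamma$. As $\Gamma$ is connected, some $A\in\Gamma\setminus\Gamma^-(Y)$ lies in the closure of $\Gamma^-(Y)$. This $A$ is positive semidefinite on $X$, and $Q_A(v)\ge0$ for some nonzero $v\in Y$. For small $\epsilon>0$, a whole neighborhood of $A+\epsilon I$ then lies in $\Gamma^+(X)\setminus\Gamma^-(Y)$. This contradiction proves (i).

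(ii) Take $\psi,x_j,\eta_j$ from Lemma 4. For $\epsilon>0$ define
$$\beta(z,\zeta)=\langle x,\xi\rangle-\langle y,\eta\rangle-\epsilon\psi(x,\eta)-\epsilon\psi(\xi,y),$$
and let $\Gamma$ be the set of symmetric $A$ such that $\beta(z,Az)>0$ for all $z\ne0$. The function $\beta$ is continuous, and it is concave and positively homogeneous in each argument. Hence $\Gamma$ is an open convex cone. Its members are nonsingular because $\beta(z,0)=0$. Since $\beta(z,\zeta)=\beta(\zeta,z)$, we have $\Gamma^{-1}=\Gamma$. For small $\epsilon$ it contains $\operatorname{diag}(I_p,-I_q)$. By Lemma 1, $\mathcal C(\Gamma)$ is then a self-conjugate full Legendre class of signature $(p,q)$.

Apply Lemma 5 to $(x_j,\eta_j)$ with $c=0$, obtaining $a_j$ and $b_j$. Choose $d>0$ so that $d|y|^2>\psi(b_jy,y)$ for all $y\ne0$ and all $j$, and put
$$A_j=\begin{pmatrix}\epsilon a_j&b_j\\b_j^T&-\epsilon dI\end{pmatrix}.$$
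As $\epsilon\downarrow0$, the quantity $\epsilon^{-1}\beta(z,A_jz)$ converges uniformly on the unit sphere to
$$\langle a_jx,x\rangle-\psi(x,b_j^Tx)+d|y|^2-\psi(b_jy,y)>0.$$
Fix $\epsilon$ so small that all five $A_j$ belong to $\Gamma$.

Suppose all the $A_j$ were positive semidefinite on a subspace of dimension $p$. They are negative definite on $Y_0$, so this subspace would be the graph of a linear map $T$. But
$$2\sum_jQ_{A_j}(x_j,Tx_j)=\epsilon\sum_j\langle a_jx_j,x_j\rangle+2\sum_j\langle Tx_j,\eta_j\rangle-\epsilon d\sum_j|Tx_j|^2<0,$$
a contradiction. Nor can all the $A_j^{-1}$ be negative semidefinite on a subspace $Y$ of dimension $q$. Otherwise, applying (6) to $A_j^{-1}-tI$ and letting $t\downarrow0$ would make all the $A_j$ positive semidefinite on $Y^\perp$.

It remains to combine these ten matrices in one function. Choose a smooth path $A(t)$ in $\Gamma$, constant near $-\infty$ and near $+\infty$, which equals each of them on some interval. Put
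$$f(z)=Q_{A(\delta\log|z|)}(z),\qquad f(0)=0.$$
Then $f$ is $C^\infty$, and $\nabla^2f(z)=A(\delta\log|z|)+O(\delta)$ uniformly in $z\neq0$. For small $\delta>0$ we therefore have $f\in\mathcal C(\Gamma)$. Each of the ten matrices is a value of $\nabla^2f$, so $f$ has the required properties. ∎

Theorem 2 rests on the following decomposition.

LEMMA 6. *Let $\Gamma$ be admissible, let $P,N$ be its cones, and let $P',N'$ be those of $\Gamma^{-1}$. Then $P\cap N=\{0\}$, and*
$$P+(N\cap\omega^\perp)=R^n\quad(\omega\in P'),\qquad(P\cap\omega^\perp)+N=R^n\quad(\omega\in N').$$
*In particular, taking $\omega=0$, we have $P+N=R^n$.*

PROOF. Since $\Gamma$ is open, every $Q_A$ with $A\in\Gamma$ is positive on $P\setminus\{0\}$ and negative on $N\setminus\{0\}$. Thus $P\cap N=\{0\}$. By passing to $-\Gamma$, it suffices to treat $\omega\in P'$.

Put $W=\omega^\perp$. If $\omega\ne0$, then $\langle A^{-1}\omega,\omega\rangle>0$ for every $A\in\Gamma$, and $W$ is the $A$-orthogonal complement of $A^{-1}\omega$. So each $A\in\Gamma$ is nondegenerate on $W$, with signature $(m,q)$, where $m=p-1$ if $\omega\ne0$ and $m=p$ if $\omega=0$.

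We construct a continuous odd map $\Phi:W\to R^m$ whose zero set is $N\cap W$. If $m=0$, then $W\subset N$ and the zero map will do. Otherwise, the positive spectral subspaces of the forms $Q_A|_W$ make up a vector bundle over the convex set $\Gamma$, and this bundle is trivial. Composing the spectral projections with a trivialization gives linear maps $T_A:W\to R^m$, continuous in $A$, such that $T_Av\ne0$ whenever $Q_A(v)>0$.

A partition of unity gives a continuous map $v\to A(v)\in\Gamma$ on $W\setminus N$ with $Q_{A(v)}(v)>0$. Replacing it by $A(v)+A(-v)$ makes it even. Now put
$$\Phi(v)=\operatorname{dist}(v,N)\,\frac{T_{A(v)}v}{|T_{A(v)}v|}\qquad(v\in W\setminus N),$$
and $\Phi=0$ on $N\cap W$. The same construction, applied to $-\Gamma$ on all of $R^n$, gives a continuous odd map $\Psi:R^n\to R^q$ with zero set $P$.

Fix $z\in R^n$. The continuous odd map
$$(v,t)\to(\Phi(v),\Psi(tz-v))$$
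sends $W\times R$, of dimension $m+q+1$, into $R^{m+q}$. By the Borsuk–Ulam theorem it vanishes at some $(v,t)\ne0$. Here $t\ne0$, since $P\cap N=\{0\}$. Thus $z=(tz-v)/t+v/t$ is the desired decomposition. ∎

**PROOF OF THEOREM 2.** Take $\Gamma$ from Lemma 1. The first assertion is contained in Lemma 6. The arguments below use only the admissibility of $\Gamma$, so they remain valid with primed and unprimed objects interchanged.

(i) Let $\zeta\in\partial f(z_0)$, and put $h=\langle\cdot,\zeta\rangle-f$. Then $h\le h(z_0)$ on $z_0+P$, and $h\ge h(z_0)$ on $z_0+N$. By Lemma 6, every translate of $P$ meets every translate of $N$. Hence
$$\inf_{z+N}h\le h(z_0)\le\sup_{z+P}h$$
for all $z$, with equality on both sides when $z=z_0$. This proves (i).

(ii) We claim that for $f\in\mathcal S$ and all $z,\zeta$,
$$\begin{aligned}f^*(\zeta+\omega)&\ge\langle z,\omega\rangle+\inf_{v\in N}\{\langle z+v,\zeta\rangle-f(z+v)\}&&(\omega\in P'),\\f^*(\zeta+\omega)&\le\langle z,\omega\rangle+\sup_{u\in P}\{\langle z+u,\zeta\rangle-f(z+u)\}&&(\omega\in N').\end{aligned}\tag{9}$$
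For the first inequality, choose $z_1$ with $\zeta+\omega\in\partial f(z_1)$. Lemma 6 gives $v\in N\cap\omega^\perp$ with $z+v\in z_1+P$. Therefore
$$f^*(\zeta+\omega)\ge\langle z+v,\zeta+\omega\rangle-f(z+v)=\langle z,\omega\rangle+\langle z+v,\zeta\rangle-f(z+v).$$
The second inequality follows in the same way from the other decomposition in Lemma 6.

If $\zeta\in\partial f(z)$, the infimum and supremum in (9) both equal $f^*(\zeta)$, so $z\in\partial'f^*(\zeta)$. Thus $f^*\in\mathcal S'$, and (i) gives
$$f^{**}(z)=\langle z,\zeta\rangle-f^*(\zeta)=f(z).$$
Symmetry yields bijectivity and the converse implication for subgradients. Order reversal is clear from (2).

(iii) Let $f\in\mathcal F$. By (1) it is locally bounded. Since $P\cup N$ contains a basis, $f$ is convex or concave in each of $n$ linear coordinates. It is therefore locally Lipschitz.

Fix $A\in\Gamma$, take mollifiers $\rho_k$ supported in $|z|\le1/k$, and put
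$$f_k=f*\rho_k+Q_A/k.$$
These functions are smooth, convex along $P$ and concave along $N$, so $\nabla f_k(z)\in\partial f_k(z)$. They converge to $f$ locally uniformly, and their gradients are locally bounded uniformly in $k$. They satisfy (1) with constants independent of $k$. If $z_k\to z$ and $\nabla f_k(z_k)\to\zeta$ along a subsequence, then $\zeta\in\partial f(z)$. In particular, $\partial f(z)$ is never empty.

Let $B$ be the average of $\nabla^2f_k$ over a segment. Because of the term $Q_A/k$, there is a $\delta>0$, independent of the segment, such that
$$\langle Bu,u\rangle\ge\delta|u|^2\quad(u\in P),\qquad\langle Bv,v\rangle\le-\delta|v|^2\quad(v\in N).$$
Write a nonzero vector $h$ as $u+v$ with $u\in P$, $v\in N$. Then $u\ne v$, and
$$\langle Bh,u-v\rangle=\langle Bu,u\rangle-\langle Bv,v\rangle\ge\delta(|u|^2+|v|^2)\ge\delta|h||u-v|.$$
Hence $\nabla f_k$ satisfies (5) and is surjective.

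Given $\zeta$, solve $\nabla f_k(z_k)=\zeta$ and write $z_k=u_k+v_k$ with $u_k\in P$, $v_k\in N$. Since $u_k\in z_k+N$ and $v_k\in z_k+P$,
$$f_k(u_k)-\langle u_k,\zeta\rangle\le f_k(z_k)-\langle z_k,\zeta\rangle\le f_k(v_k)-\langle v_k,\zeta\rangle.$$
Condition (1) with $M=|\zeta|+1$ now gives $|u_k|+|v_k|\le2c$. So $(z_k)$ has a cluster point $z$, and $\zeta\in\partial f(z)$. This proves $\mathcal F\subset\mathcal S$.

Since $\partial'f^*$ is everywhere nonempty, $f^*$ is convex along $P'$ and concave along $N'$. When $|z|,|\zeta|\le M$, condition (1) bounds the infimum in (9) below by $-M^2-c$, and the supremum above by $M^2+c$. Take $z=M\omega/|\omega|$ in the first inequality and $z=-M\omega/|\omega|$ in the second, with $z=0$ if $\omega=0$. This shows that $f^*$ is coercive. Thus $f^*\in\mathcal F'$, and by symmetry $\mathcal F$ is mapped onto $\mathcal F'$.

Finally, let $f,g\in\mathcal F$. The preceding argument, applied to $f+g$ and $2A$, gives a bounded sequence $(z_k)$ with $\nabla f_k(z_k)+\nabla g_k(z_k)=0$. Passing to a subsequence, we obtain $z$ and $\zeta$ with
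$$\zeta\in\partial f(z),\qquad-\zeta\in\partial g(z).$$
Then $0\in\partial(f+g)(z)$, so by (i) the left side of (3) is $f(z)+g(z)$. By (ii), zero is a subgradient at $\zeta$ of the function $f^*+g^*(-\,\cdot)\in\mathcal F'$. The right side of (3) is therefore $-f^*(\zeta)-g^*(-\zeta)$, which also equals $f(z)+g(z)$. ∎

**PROOF OF THEOREM 3.** Suppose $N\supset Y_0$, and take $\Gamma$ from Lemma 1. Since $\Gamma$ is open, all its members are negative definite on $Y_0$. Lemma 2 then gives $P=P_\psi$. The sections of $P_\psi$ determine $\psi$.

Conversely, given $\psi$, put
$$N_\psi=\{(\xi,-\eta)\mid\langle x,\xi\rangle\le\psi(x,\eta)\text{ for all }x\}.$$
Let $\Gamma$ consist of the symmetric matrices whose quadratic forms are positive on $P_\psi\setminus\{0\}$ and negative on $Y_0\setminus\{0\}$. Let $\Gamma_1$ consist of those whose forms are positive on $Y_0^\perp\setminus\{0\}$ and negative on $N_\psi\setminus\{0\}$. Both are open convex cones, and $\Gamma$ contains $\operatorname{diag}(MI_p,-I_q)$ for all large $M$.

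If $A\in\Gamma$, then $\max_yQ_A(x,y)>0$ for $x\ne0$, so $A$ has signature $(p,q)$. The symmetric argument gives the same signature for members of $\Gamma_1$. By (6) and (8), each of the conditions $A\in\Gamma$ and $A^{-1}\in\Gamma_1$ is equivalent to the following: $A$ has signature $(p,q)$, it is negative definite on $Y_0$, and $F_A>\psi$ away from the origin. Here we use that (7) makes this last inequality automatic when exactly one of $x,\eta$ vanishes. Hence $\Gamma^{-1}=\Gamma_1$, and $\Gamma$ is admissible.

The diagonal matrices above show that $N(\Gamma)=Y_0$. Clearly $P_\psi\subset P(\Gamma)$, and $P(\Gamma)\cap Y_0=\{0\}$. Let $(x_0,y_0)\notin P_\psi$ with $x_0\ne0$. Choose $\eta_0$ with $c=\langle y_0,\eta_0\rangle>\psi(x_0,\eta_0)$, and take $a,b$ from Lemma 5. Since $|y|\le C|x|$ on $P_\psi$, the quadratic form
$$\langle ax,x\rangle-\langle b^Tx,y\rangle-\epsilon|y|^2$$
comes from a member of $\Gamma$ when $\epsilon>0$ is small. It is negative at $(x_0,y_0)$. Thus $P(\Gamma)=P_\psi$, and $\mathcal C(\Gamma)$ is the required class. ∎

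**PROOF OF THEOREM 4.** Let $h$ be the partial conjugate in $z_i$ of $f\in\mathcal C$, and let $t>0$. The unique function whose partial conjugate is $th$ is
$$z\to tf(z_1,\dots,z_i/t,\dots,z_n).$$
By hypothesis this function belongs to $\mathcal C$. So $\mathcal C$ is invariant under all positive diagonal changes of variables, and therefore so are the closed symmetric cones $P$ and $N$.

If $u\in P$ and $u_i\ne0$, shrinking the other coordinates to zero shows that the coordinate vector $e_i$ belongs to $P$. The same holds for $N$. Consequently $P\subset X$ and $N\subset Y$, where $X$ and $Y$ are spanned by the coordinate vectors lying in $P$ and in $N$, respectively. Since $P\cap N=\{0\}$, we have $X\cap Y=\{0\}$. The identity $P+N=R^n$ now forces $P=X$, $N=Y$ and $X\oplus Y=R^n$. ∎
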